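# Approximate Coherence Is Polynomial-Space Omniscience

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coherent distribution over the sentences of arithmetic knows the output of every computation. A natural remedy is to impose only those logical constraints that have short proofs, and to impose them only approximately. We determine how much ignorance this remedy allows. Suppose that the probabilities of three sentences sum to within $\varepsilon$ of one whenever there is a short proof that exactly one of them holds. We show that these probabilities lie within $C\varepsilon$ of probabilities that respect, with vanishing error, every proof that fits in a small amount of memory, however long it is. The constant $C$ is absolute. Conversely, no theorem without such a proof has to be believed. A reasoner with a small constant tolerance therefore knows the outcomes of polynomial-space computations. If it is unsure of one, a polynomial-time bookie who sees only its prices can find at most three bets with a constant sure profit. Finally, we show that inductive coherence can be made uniform over the inputs of a computation within any constructible superpolynomial space bound, but not in polynomial space.

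## 1 Introduction

A reasoner who cannot afford to run a program may still need odds on what it will print. Since claims about programs are sentences of arithmetic, one can try to get these odds from a probability distribution over sentences (Gaifman 1964; Demski 2012). The difficulty is that the laws of probability make every theorem certain, including the theorem that states the program's output.

Garrabrant, Fallenstein, Demski and Soares (2016a) looked for a weaker law that a reasoner could obey *before* running the computation. Their criterion, inductive coherence, is built on a simple test: if exactly one of three sentences is true, their probabilities should sum to nearly one. They apply the test along efficiently generated sequences, with one triple at each stage. They also ask whether a reasoner that passes it recognizes every easily identified logical pattern, and suggest that it does not.

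A pattern such as "this program has only one output on each dataset" concerns exponentially many triples at each stage. So suppose that we apply the test, with tolerance $\varepsilon$, to *every* triple that has a short proof of being a partition. How much does this force the reasoner to know? Each inference can lose about $\varepsilon$ of probability, so one might expect the commitment to fade after about $1/\varepsilon$ short steps. That would leave plenty of room for uncertainty about long computations.

In this paper we show that it does not fade, and we identify exactly how far it reaches. The relevant resource is the *memory* needed to present a proof.

- Coherence to within $\varepsilon$ on short proofs puts a reasoner within $C\varepsilon$ of one that is coherent, with vanishing error, on all small-space proofs (Theorem 1). Such proofs may have exponentially many steps. The constant $C$ does not depend on the size of the sentences or of the proofs.
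- Up to polynomial changes of scale, the sentences that such a reasoner must believe are exactly those with small-space proofs (Theorem 3).
- Ignorance of a polynomial-space computation can be exploited by an efficient bookie who has no prior knowledge of its outcome (Theorem 4).

Section 2 presents these results. In Section 3 we strengthen inductive coherence to cover all inputs of a pattern, and determine the space needed to achieve it (Theorems 5 and 6). We close with limitations and open questions.

**Other Related Work.** Weakenings of coherence for limited reasoners were proposed by Hacking (1967), Gaifman (2004) and Christiano (2014), and De Bona and Staffel (2018) study the value of being approximately coherent. It is well known that *exact* closure under easy inferences leads back to omniscience (see Bjerring 2013). Our subject is what survives when every constraint may fail by a constant. Logical induction (Garrabrant et al. 2016b) strengthens inductive coherence in many ways, and lists approximate coherence and approximate inexploitability as its Desiderata 3 and 12. Each of its traders deals in polynomially many sentences a day, named in advance of the prices. Our results describe those two desiderata without that restriction.

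Kalton and Roberts (1983) used concentrators to prove that a nearly additive set function is uniformly close to an additive one. Their theorem needs a whole Boolean algebra, most of whose elements have no short description. Lemma 2 is an effective version of their idea. We also use the polynomials behind IP = PSPACE (Lund et al. 1992; Shamir 1992), in the form given by Trevisan and Vadhan (2007). Shen (2011) and Bienvenu et al. (2014) run that protocol inside arithmetic, adding a random axiom in each round. In our setting a round-by-round argument would pay the tolerance once per round, and would say nothing for constant $\varepsilon$. Avoiding that loss is the main point of the proofs of Theorems 1 and 2.

The closest analogue in complexity theory is that two no-signaling provers in one round capture PSPACE (Ito, Kobayashi and Matsumoto 2009; Ito 2010). Those provers obey exact constraints on distributions over long answers, whereas our reasoner gives one inexact number per sentence. Our upper bound follows Ito in solving an exponentially large linear program in small space.

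## 2 Local Coherence

Fix a consistent theory $T$ obtained by adding finitely many arithmetical axioms to Peano Arithmetic (PA). Proofs are Hilbert-style, numerals are binary, $\bot$ and $\leftrightarrow$ are among the connectives, and lengths count symbols of a finite alphabet. Let $\mathcal L$ be the set of sentences and $\mathcal L_s$ the set of those of length at most $s$. Write $\operatorname{Part}(\phi,\psi,\chi)$ for the sentence saying that exactly one of $\phi,\psi,\chi$ holds.

We measure memory in the usual way for proofs (Alekhnovich et al. 2002).

**Definition 1 (Proof Space).** A *proof in space $s$* is a sequence of lists of formulas, each list having total length at most $s$. The first list is empty. Each step erases a formula, adds an axiom, or adds a formula that follows from the current list by a rule. The proof establishes the sentences in its last list.

A proof of length $s$ is a proof in space $s$, but a proof in space $s$ may have exponentially many steps.

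**Definition 2 (Local Coherence).** Let $P:\mathcal L\to[0,1]$. A *check* is either the sentence $\bot$ or a triple $(\phi,\psi,\chi)$ such that $T\vdash\operatorname{Part}(\phi,\psi,\chi)$. The *defect* of $P$ on these checks is, respectively,
$$P(\bot)\qquad\text{and}\qquad |P(\phi)+P(\psi)+P(\chi)-1|.$$
We call $P$ *$(n,\varepsilon)$-coherent* if its defect is at most $\varepsilon$ on $\bot$ and on every triple whose partition statement has a proof of length at most $n$. We call it *$(n,\varepsilon)$-space-coherent* if the same holds for proofs in space $n$.

A check is a Dutch book: buying or selling one unit of each of its sentences earns the defect for sure. Our main theorem says that the two kinds of local coherence describe essentially the same reasoners.

**Theorem 1.** *There are an absolute constant $C$ and a polynomial $p$ with the following property. For every $s\ge1$, every $\varepsilon\ge 0$ and every $(p(s),\varepsilon)$-coherent $P$, there is an $(s,1/s)$-space-coherent $Q$ such that*
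$$|P(\phi)-Q(\phi)|\le C\varepsilon\qquad\text{for all }\phi .$$

In the other direction, any $P$ within $\varepsilon$ of such a $Q$ is plainly $(s,3\varepsilon+1/s)$-coherent. We develop the tools for Theorem 1 here and finish its proof in Appendix A.

We use the following conventions. The parameter $s$ bounds the size of the objects under discussion, and *short* means of length polynomial in $s$. Unless stated otherwise, $P$ is $(n,\varepsilon)$-coherent, where $n$ is a sufficiently large polynomial in $s$. Constants hidden in error terms such as $O(\varepsilon)$ are absolute. We enlarge $C$ and $p$ as needed.

True statements about polynomial-time computations have short proofs, and so do instances of any fixed theorem or tautology. These proofs can be written down in polynomial time. There is also a short proof that sentences $\phi_1,\dots,\phi_k$ have a unique *truth vector*, meaning a string $w\in\{0,1\}^k$ with $\bigwedge_j(w_j=1\leftrightarrow\phi_j)$. Thus every polynomial-time property of the truth vector is expressed by a short sentence, and a fixed theorem about all strings applies to it by a short proof. The fixed theorems that we need are elementary facts about graphs, polynomials and machines, all provable in PA.

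**Lemma 1.** *The following hold whenever the stated logical relations have short proofs.*

1. *$P(\phi)+P(\neg\phi)=1+O(\varepsilon)$.*
2. *If $\phi_1,\dots,\phi_d$ are mutually exclusive and $\gamma\leftrightarrow\bigvee_j\phi_j$, then $P(\gamma)=\sum_jP(\phi_j)+O((d+1)\varepsilon)$.*
3. *If $\gamma\to\phi_1\vee\dots\vee\phi_d$, then $P(\gamma)\le\sum_jP(\phi_j)+O((d+1)\varepsilon)$.*
4. *For any three sentences, $|P(\phi)+P(\psi)+P(\chi)-1|\le 2P(\neg\operatorname{Part}(\phi,\psi,\chi))+O(\varepsilon)$.*

*Proof.* For part 1, use the checks $(\phi,\neg\phi,\bot)$ and $\bot$. For part 2 with $d=2$, use $(\phi_1,\phi_2,\neg\gamma)$ and part 1. For smaller $d$ pad with $\bot$, and for larger $d$ add one disjunct at a time. For part 3 with $d=1$, split $\phi_1$ into $\gamma$ and $\phi_1\wedge\neg\gamma$. In general, split $\gamma$ according to the first true $\phi_j$.

For part 4, let $\theta$ be the partition statement, and split each of the three sentences according to $\theta$. The three pieces inside $\theta$ have total probability $1-P(\neg\theta)+O(\varepsilon)$. Each of the other three has probability between $0$ and $P(\neg\theta)+O(\varepsilon)$. ∎

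The error in Lemma 1 grows with the number of sentences. The error in the next lemma does not.

A *$k$-superconcentrator* is a directed acyclic graph with $k$ sources called inputs and $k$ sinks called outputs, in which any $a$ inputs can be joined to any $a$ outputs by $a$ vertex-disjoint paths. Superconcentrators with $O(k)$ vertices and edges can be built in polynomial time from explicit expanders (Gabber and Galil 1981). PA proves the construction correct: the passage from expanders is finite combinatorics, and suitable expanders are available in much weaker theories (Buss et al. 2020).

**Lemma 2.** *Let $k\ge1$ and $r\ge0$ be integers. Suppose there is a short proof that either $\beta$ holds or at most $r$ of $\phi_1,\dots,\phi_k$ hold. Then*
$$\frac1k\sum_{j=1}^kP(\phi_j)\le\frac rk+P(\beta)+O(\varepsilon).$$

*Proof.* Replacing each $\phi_j$ by $\phi_j\wedge\neg\beta$ lowers its probability by at most $P(\beta)+O(\varepsilon)$. So it suffices to prove the bound $r/k+O(\varepsilon)$ when there is a short proof that at most $r$ of the sentences hold.

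Take a $k$-superconcentrator of linear size. Given $w\in\{0,1\}^k$ with $a$ ones, a fixed maximum-flow algorithm finds disjoint paths from the inputs marked by $w$ to the first $a$ outputs. For each vertex or edge $v$, let $u_v$ be the sentence saying that the paths found for the truth vector of $\phi_1,\dots,\phi_k$ use $v$. The following have short proofs.

- At the $j$th input, $u_v$ is equivalent to $\phi_j$.
- At each vertex other than an output, $u_v$ is equivalent to the disjunction of the mutually exclusive sentences $u_e$ for its outgoing edges.
- At each vertex other than an input, the same holds for its incoming edges.
- At each output after the $r$th, $u_v$ is false.

Apply Lemma 1(2) at every vertex. Since the degrees sum to $O(k)$,
$$\sum_{v\text{ not an output}}P(u_v)=\sum_{e}P(u_e)+O(k\varepsilon)=\sum_{v\text{ not an input}}P(u_v)+O(k\varepsilon).$$
The internal vertices cancel. The inputs contribute $\sum_jP(\phi_j)+O(k\varepsilon)$, and the outputs contribute at most $r+O(k\varepsilon)$. ∎

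Lemmas 1 and 2 also hold for space-coherent $P$ when their hypotheses have polynomial-space proofs. The arguments are the same, since polynomially many such proofs can be run in succession, keeping only their conclusions.

We now turn to computations. By a *polynomial-space machine* we mean a deterministic decider $A$ with a built-in polynomial space bound. Write $A(x)\in\{0,1\}$ for its answer and $\operatorname{Acc}_A(x)$ for the sentence "$A$ accepts $x$."

**Theorem 2.** *For every polynomial-space machine $A$ there is a polynomial $p_A$ such that, whenever $s\ge\max(1,|x|)$ and $P$ is $(p_A(s),\varepsilon)$-coherent,*
$$|P(\operatorname{Acc}_A(x))-A(x)|\le C\varepsilon+1/s .$$
*The constant $C$ does not depend on $A$.*

We first recall the standard arithmetization.

**Lemma 3.** *For $A,x,s$ as above, one can compute in polynomial time positive integers $d,m,D$ and a prime $q>100s(m+1)D$, all polynomial in $s$, and a point $z^*\in\mathbb F_q^d$, for which there are functions $f_0,\dots,f_m:\mathbb F_q^d\to\mathbb F_q$ with these properties.*

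1. *$f_0$ is computable in polynomial time.*
2. *$f_{i+1}(z)=f_i(\sigma_i^0z)\circ_i f_i(\sigma_i^1z)$, where the maps $\sigma_i^0,\sigma_i^1$ and the operation $\circ_i\in\{+,\times\}$ are computable in polynomial time.*
3. *Each $f_i$ is a polynomial of total degree at most $D$.*
4. *$f_m(z^*)=A(x)$.*

*One formula defines all these functions, and PA proves properties 2–4 for all $x$ and $s$ at once.*

*Proof.* Encode configurations as $\ell$-bit strings, so that each bit of the next configuration depends on a bounded number of current bits. Use the same local rule on all $\ell$-bit strings. We may arrange that there is one accepting configuration and that it is its own successor. Let $g_j$ be the multilinear polynomial giving bit $j$ of the successor, and put
$$R_0(u,v)=\prod_{j=1}^{\ell}\big(v_jg_j(u)+(1-v_j)(1-g_j(u))\big),\qquad R_{a+1}(u,v)=\sum_{w\in\{0,1\}^\ell}R_a(u,w)R_a(w,v).$$
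On Boolean points, $R_a(u,v)$ is $1$ if $u$ leads to $v$ in exactly $2^a$ steps and $0$ otherwise. If $R_0$ has degree at most $\Delta$ in each of its two blocks of variables, then so does every $R_a$. Here $\Delta$ is linear in $\ell$.

Let $z=(u,v,w)$ and $f_0(z)=R_0(u,v)$. Pass from $R_a$ to $R_{a+1}$ in $\ell+1$ steps, first forming $R_a(u,w)R_a(w,v)$ and then summing out the coordinates of $w$ one at a time. Each step has the form in property 2. Take $d=3\ell$, $m=\ell(\ell+1)$ and $D=4\Delta$, and let $z^*$ consist of the initial configuration, the accepting configuration and $0$. These inductions can be carried out in PA. ∎

*Proof of Theorem 2.* Let $X_i(z)$ be the sentence "$f_i(z)\ne v$," where $v$ is the numeral of the *true* value of $f_i(z)$. All these sentences are false, although they need not have short refutations. We claim that for every $r\le m$ and every point $y$,
$$P(X_r(y))\le\frac1{25s}+O(\varepsilon).\tag{1}$$
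The theorem follows by Lemma 1, since whichever of $\operatorname{Acc}_A(x)$ and $\neg\operatorname{Acc}_A(x)$ is false implies $X_m(z^*)$ by a short proof.

Consider a tuple of points $\mathbf z=(z_0,\dots,z_r)$. For $e\in\{0,1\}$, set $y_i^e=\sigma_i^ez_{i+1}$ when $i<r$, and $y_r^e=y$. For $e,\pi\in\{0,1\}$, define
$$\beta_{e,\pi}(\mathbf z)=\bigvee_{i\le r,\ \ i\equiv\pi\ (\mathrm{mod}\ 2)}\big(X_i(y_i^e)\wedge\neg X_i(z_i)\big).$$

*First, there is a short proof that $X_r(y)$ implies one of these four sentences.* Suppose all four are false. Evaluating $f_0$ proves $\neg X_0(z_0)$. From $\neg X_i(z_i)$ we obtain $\neg X_i(y_i^0)$ and $\neg X_i(y_i^1)$. For $i<r$ these give $\neg X_{i+1}(z_{i+1})$, because the three numerals satisfy the recurrence of Lemma 3. For $i=r$ they give $\neg X_r(y)$. By Lemma 1(3),
$$P(X_r(y))\le\sum_{e,\pi}P(\beta_{e,\pi}(\mathbf z))+O(\varepsilon).\tag{2}$$

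*Second, each of the four sentences has small probability on average.* Fix $e$ and $\pi$. For $t\in\mathbb F_q\setminus\{0\}$, define $\mathbf z^t$ by
$$z_i^t=\begin{cases}y_i^e+t(z_i-y_i^e)&\text{if }i\equiv\pi\pmod2,\\ z_i&\text{otherwise.}\end{cases}$$
For $i\equiv\pi$, the point $y_i^e$ depends only on entries of the other parity, so it is the same for $\mathbf z$ and $\mathbf z^t$. In particular, $\mathbf z\mapsto\mathbf z^t$ is a bijection.

Fix $\mathbf z$. For each $i\equiv\pi$, write out the coefficients of the true polynomial $h_i(t)=f_i(y_i^e+t(z_i-y_i^e))$. We do not ask $T$ to verify that these coefficients are correct. Simply by evaluating $h_i$, it can verify that the $i$th disjunct of $\beta_{e,\pi}(\mathbf z^t)$ says that
$$\tau\longmapsto f_i\big(y_i^e+\tau(z_i-y_i^e)\big)-h_i(\tau)$$
is nonzero at $0$ and zero at $t$. It also has a short proof that this function is a polynomial of degree at most $D$. Hence it has a short proof that the $i$th disjunct holds for at most $D$ values of $t$, and so that at most $(m+1)D$ of the sentences $\beta_{e,\pi}(\mathbf z^t)$ hold. Lemma 2, with $\beta=\bot$, gives
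$$\frac1{q-1}\sum_{t\ne0}P(\beta_{e,\pi}(\mathbf z^t))\le\frac1{100s}+O(\varepsilon).\tag{3}$$

Now average (2) and (3) over a uniformly random $\mathbf z$. Each $\mathbf z^t$ is also uniform, so the left side of (3) becomes $\mathbb E\,P(\beta_{e,\pi}(\mathbf z))$. This proves (1). ∎

The proof moves all levels of one parity together, using a single parameter $t$. This is why it pays the tolerance a bounded number of times, whatever the value of $m$.

To pass from computations to arbitrary sentences, we use the partial truth definitions of Pudlák (1986; 1998, §3). For each $s$ there is a satisfaction formula, with associated truth predicate $\operatorname{Tr}_s$, for which PA has short proofs of Tarski's conditions on formulas of length at most $s$, and of $\operatorname{Tr}_s(\ulcorner\phi\urcorner)\leftrightarrow\phi$ for each $\phi\in\mathcal L_s$. It follows that $T$ has a short proof of
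$$\text{“every sentence with a proof in space $s$ satisfies $\operatorname{Tr}_s$.”}\tag{4}$$
Indeed, this is the usual soundness argument, by induction along the proof, with the satisfaction formula substituted into it. One instance of induction for that formula verifies all induction axioms of length at most $s$. The biconditionals handle the finitely many other nonlogical axioms.

**Theorem 3.** *Let $\theta\in\mathcal L_s$.*

1. *If $\theta$ has a proof in space $s$, then every $(p(s),\varepsilon)$-coherent $P$ has $P(\theta)\ge1-C\varepsilon-1/s$.*
2. *If $\theta$ has no proof in space $p(s)$, then some $(s,1/s)$-space-coherent $P$ has $P(\theta)\le1/s$.*

*Proof of part 1.* By Savitch's algorithm, a polynomial-space machine $A$ decides, on input $(1^s,\theta)$, whether $\theta$ has a proof in space $s$. PA proves this algorithm correct. By (4), the implication $\operatorname{Acc}_A(1^s,\theta)\to\theta$ has a short proof. Apply Theorem 2 and Lemma 1(3). ∎

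We prove part 2 in Section 3, where we construct locally coherent reasoners.

A familiar objection to Dutch book arguments about logic is that the bookie wins only by knowing more mathematics than the reasoner. The checks in Theorem 2 seem open to this objection, since they mention the true values of the $f_i$. However, the bookie can learn those values from the reasoner's own prices.

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that, for every polynomial-space machine $A$, some probabilistic polynomial-time oracle algorithm has the following property. Let $P:\mathcal L\to[0,1]$ be arbitrary, and suppose it gives probability at least $2/5$ to whichever of $\operatorname{Acc}_A(x)$ and $\neg\operatorname{Acc}_A(x)$ is false. Then, given $x$ and oracle access to $P$, the algorithm finds a check with defect greater than $\varepsilon_0$, together with its proof, with probability at least $2/3$.*

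*Proof.* By rounding $P$ upward and adjusting $\varepsilon_0$, we may assume that its values have a fixed finite precision. Take $s=|x|+1$ in Lemma 3.

For each $\mathbf z$, the derivations of (2) and (3) use polynomially many checks. These checks and their proofs can be listed in polynomial time, given a way to evaluate $f_0,\dots,f_r$. Let $\varepsilon(\mathbf z)\le2$ be the largest defect on the list. With no assumption on $P$, inequalities (2) and (3) hold with $\varepsilon(\mathbf z)$ in place of $\varepsilon$. Therefore
$$P(X_r(y))\le\tfrac1{25}+C_1\,\mathbb E\,\varepsilon(\mathbf z)$$
for an absolute constant $C_1$. If $P(X_r(y))\ge1/3$, it follows that $\varepsilon(\mathbf z)>1/(8C_1)$ with probability at least $1/(16C_1)$. Sampling $\mathbf z$ repeatedly then finds a suitable check. Call this an *audit* of $(r,y)$.

Let $\hat f_i(y)$ be the least $v\in\mathbb F_q$ minimizing the probability of "$f_i(y)\ne v$." It can be computed with $q$ queries. Suppose $\hat f_i(y)\ne f_i(y)$. The sentences for these two values have a disjunction with a short proof, and $X_i(y)$ is at least as probable as the other one. By Lemma 1, for small enough $\varepsilon_0$, either one of a bounded number of explicit checks has defect greater than $\varepsilon_0$, or $P(X_i(y))\ge1/3$. So the bookie wins if it can evaluate $f_0,\dots,f_i$ and finds a point where $\hat f_i$ is wrong.

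We now use the bootstrapping method of Impagliazzo and Wigderson (2001) and Trevisan and Vadhan (2007). At the start of stage $i$, the bookie can evaluate $f_0,\dots,f_i$ at any point with negligible probability of error. This holds for $i=0$. It compares $\hat f_i$ with $f_i$ at polynomially many random points, and wins if it finds a disagreement. If $\hat f_i$ is wrong on more than a $1/(4(D+1))$ fraction of points, this happens except with negligible probability.

Otherwise, interpolating $\hat f_i$ at $y+h,\dots,y+(D+1)h$, for a uniformly random $h$, returns $f_i(y)$ with probability at least $3/4$. Majority vote makes the error exponentially small. The bookie uses this evaluator for $f_i$ from now on. It calls only $P$, so running times do not compound across stages. Two calls to it evaluate $f_{i+1}$, and the next stage can begin.

On reaching stage $m$, the bookie computes $f_m(z^*)$. The false answer implies $X_m(z^*)$ by a short proof. So either one of a bounded number of checks has defect greater than $\varepsilon_0$, or $P(X_m(z^*))\ge1/3$ and an audit of $(m,z^*)$ succeeds. With enough repetitions, the total probability of failure is below $1/3$. ∎

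## 3 A Strongly Inductively Coherent Approximation Scheme

An *approximation scheme* is an algorithm that computes rational numbers $M_n(\phi)\in[0,1]$. Garrabrant et al. (2016a) call it *inductively coherent* if it meets three conditions, in which sequences are generated in time polynomial in $n$:

1. $M_n(\bot)\to0$.
2. $M_n(\phi_n)$ converges along every sequence such that $T\vdash\phi_n\to\phi_{n+1}$ for all $n$.
3. The defect of $M_n$ on the $n$th member of any sequence of provable three-way partitions tends to $0$.

We strengthen the last condition by letting the generator read data.

**Definition 3 (Strong Inductive Coherence).** A *pattern* is a polynomial-time function $g(1^n,x)$, defined for $x\in\{0,1\}^{n^c}$ with $c$ a constant, whose values are all provable three-way partitions. The proofs may have any length. An inductively coherent scheme $M$ is *strongly inductively coherent* if, for every pattern $g$, the maximum over $x$ of the defect of $M_n$ on $g(1^n,x)$ tends to $0$.

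No rate of convergence is required. The next theorem therefore depends on the constant in Theorem 2 being independent of $s$.

**Theorem 5.** *If $M$ is strongly inductively coherent, then for every polynomial-space machine $A$,*
$$\max_{|x|\le n}|M_n(\operatorname{Acc}_A(x))-A(x)|\to0 .$$
*Consequently, $M_n(\phi)$ cannot be computed in space polynomial in $n+|\phi|$.*

*Proof.* Consider the pattern that reads $x$ as a padded proof and returns the partition it proves, or $(\neg\bot,\bot,\bot)$ if it proves none. It shows that, for every $c$, the function $M_n$ is $(n^c,\varepsilon_n)$-coherent for some $\varepsilon_n\to0$. Theorem 2 gives the limit.

The sentence $\operatorname{Acc}_A(x)$ has length linear in $|x|$. If $M$ ran in space $O((n+|\phi|)^a)$ with $a\ge1$, then comparing $M_{|x|}(\operatorname{Acc}_A(x))$ with $1/2$ would decide every PSPACE language in space $O(|x|^a)$, apart from finitely many inputs. This contradicts the space hierarchy theorem. ∎

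Ordinary inductive coherence does not force this limit. For each $n$, one can compute an $x\in\{0,1\}^n$ such that $\operatorname{Acc}_A(x)$ is not the $n$th output of any of the first $n$ clocked polynomial-time generators. Setting $M_n$ to $1/2$ on that sentence preserves inductive coherence.

We now match the lower bound, with the same limiting distribution $P^*$ that Garrabrant et al. obtain from Demski's prior. Let $U$ be a universal machine that prints sentences and simulates other machines with polynomial overhead in time and space. Draw independent uniform infinite bitstrings $b=(b_1,b_2,\dots)$. Starting from $T$, go through the indices in order. If the output $U(b_i)$ is consistent with the theory so far, *accept* $i$ and add that output. The resulting theory $T^*$ is almost surely complete, and $P^*(\phi)$ is the probability that it contains $\phi$.

We replace the consistency test by an approximate linear program. For $\Gamma\subseteq\mathcal L_N$, let $\mathcal C(N,\Gamma)$ consist of the following affine forms in the variables $Q(\phi)$, $\phi\in\mathcal L_N$:

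- $\pm(Q(\phi)+Q(\psi)+Q(\chi)-1)$, for each partition provable in space $N$;
- $Q(\bot)$;
- $1-Q(\gamma)$, for each $\gamma\in\Gamma$.

**Lemma 4.** *There is an algorithm $\operatorname{Solve}(N,\Gamma)$, using membership queries to $\Gamma$ and space polynomial in $N$, that either fails or computes the values of a function $Q:\mathcal L_N\to[0,1]$ with $c(Q)\le1/N$ for all $c\in\mathcal C(N,\Gamma)$. Provably in PA, it fails only if no $\{0,1\}$-valued function makes all the forms nonpositive. In particular, it does not fail if $T\cup\Gamma$ is consistent.*

*Proof.* We use multiplicative weights (see Arora, Hazan and Kale 2012). There are at most $e^{\kappa N}$ forms, for some integer constant $\kappa$. Put $K=8N$ and $R=16\kappa N^3$. For $t=0,1,\dots$, define
$$w_t(c)=\prod_{r<t}\big(K+c(W_r)\big),$$
where $W_t(\phi)$ is $1$ if the coefficient of $Q(\phi)$ in $\sum_cw_t(c)\,c$ is negative, and $0$ otherwise. The weights are positive integers, because $|c(W_r)|\le2$. The valuation $W_t$ minimizes $\sum_cw_t(c)\,c$. Fail if this minimum is positive for some $t<R$. In that case no valuation makes every form nonpositive.

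Otherwise, return $Q=\frac1R\sum_{t<R}W_t$. In each round the total weight grows by a factor of at most $K$, so every form satisfies $\prod_{t<R}(1+c(W_t)/K)\le e^{\kappa N}$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get
$$c(Q)\le\frac4K+\frac{\kappa NK}R=\frac1N .$$

To compute $W_t(\phi)$, loop over the forms, recognizing them by Savitch's algorithm, and recompute earlier valuations recursively when they are needed. The recursion has depth at most $R$, and each level stores polynomially many bits. The failure test is computed in the same way. ∎

*Proof of Theorem 3, part 2.* Choose $N\ge2s$, polynomial in $s$, so that $\operatorname{Part}(\theta,\neg\theta,\bot)$ has a proof of length at most $N$. If $\operatorname{Solve}(N,\{\neg\theta\})$ succeeds, extend its output $Q$ by $0$ outside $\mathcal L_N$. Then $Q$ is $(s,1/s)$-space-coherent and $Q(\theta)\le2/N\le1/s$.

Suppose it fails. Then $T$ proves that it fails in space polynomial in $N$: follow the computation, keeping only the statement that the current configuration is reached. The rest of the argument is a short proof in $T$. By Lemma 4, no valuation makes all the forms nonpositive. By induction, the restriction of $\operatorname{Tr}_N$ to $\mathcal L_N$ is a coded finite valuation. By (4) and Tarski's conditions, it makes the partition forms and $Q(\bot)$ vanish. It must therefore give $\neg\theta$ the value $0$, and $\theta$ follows. Thus $\theta$ has a proof in space polynomial in $s$, contrary to the hypothesis once $p$ is large enough. ∎

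Lemma 4 also shows that the error $1/s$ in Theorem 1 cannot be replaced by $0$ unless PSPACE = EXP. Each true statement about a cell in the table of an exponential-time computation follows by a short proof from at most three such statements about the previous row. By Lemma 1 with $\varepsilon=0$, an $(n,0)$-coherent function, for polynomially large $n$, gives all of them probability $1$. But $\operatorname{Solve}(N,\emptyset)$ is $(N,1/N)$-coherent and runs in polynomial space. If it were within $C/N$ of such a function, it would decide every language in EXP.

Now let $N=N(n)\ge1$ be any space-constructible function that eventually exceeds every polynomial.

> **Algorithm 1: the scheme $M^\dagger$.**
>
> Given strings $b=(b_1,\dots,b_N)$ of $N$ bits each:
>
> 1. Let $S_i$ be the set of sentences in $\mathcal L_N$ that $U(b_i)$ prints before it exceeds $N$ input bits, $N$ work cells or $2^N$ steps.
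> 2. Start with $\Gamma=\emptyset$. For $i=1,\dots,N$, add $S_i$ to $\Gamma$ if $\operatorname{Solve}(N,\Gamma\cup S_i)$ does not fail.
> 3. Let $Q_{n,b}=\operatorname{Solve}(N,\Gamma)$, extended by $0$ outside $\mathcal L_N$.
>
> Return $M_n^\dagger(\phi)$, the average of $Q_{n,b}(\phi)$ over all $b$.

**Theorem 6.** *The scheme $M^\dagger$ is strongly inductively coherent, converges to $P^*$, and runs in space polynomial in $N(n)+|\phi|$.*

The proof is in Appendix B. A fixed root of a superpolynomial function is again superpolynomial, so any constructible superpolynomial space bound suffices. By Theorem 5, no polynomial bound does.

## 4 Conclusions

Allowing a constant error in the laws of probability, and enforcing them only where they are easy to verify, does limit what a reasoner must know. The limit is polynomial-space provability. Inside it, the tolerance buys only a proportional amount of doubt, even about the result of exponentially many steps of computation. Outside it, a reasoner may disbelieve a theorem almost entirely.

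This constrains any theory of logical uncertainty. A reasoner that is to stay uncertain about polynomial-space computations must violate some easily proved three-way constraint by a constant, and an efficient adversary who can query it will find such a violation. Criteria such as inductive coherence and logical induction restrict which constraints are tested and how they are chosen. Our results show that a small tolerance cannot take the place of those restrictions.

We have not optimized $C$, $\varepsilon_0$ or the polynomials, and we do not know the largest tolerance for which Theorem 2 still decides PSPACE. Our lower bounds concern the worst case, and say nothing about typical questions. We also make no claim that $M^\dagger$ learns statistical patterns, as logical inductors do.

## Appendix A: Proof of Theorem 1

Theorem 3 extends coherence from short proofs to small-space proofs, with error $O(\varepsilon)$ plus a vanishing term. It remains to remove the $O(\varepsilon)$ from the error while moving the probabilities by only $O(\varepsilon)$. We do this by linear programming duality and symmetrization.

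Let $\delta=1/(Ks)$, where $K$ is a large absolute integer to be chosen last. We may assume that $\varepsilon$ is below a small absolute constant. Otherwise, for large enough $C$, the indicator function of any complete consistent extension of $T$ serves as $Q$.

Let $s'\ge1/\delta$ be a sufficiently large polynomial in $s$. By Theorem 3(1) and parts 1 and 4 of Lemma 1, we can choose $p$ so that $P$ is $(s',O(\varepsilon+\delta))$-space-coherent. Round $P$ to multiples of $\delta$, which preserves this property. Lemmas 1 and 2 now apply to polynomial-space proofs, with error $O(\varepsilon+\delta)$.

Let $\eta$ be $K'(\varepsilon+\delta)$ rounded up to a multiple of $\delta$, where $K'$ is another absolute constant. We take $\varepsilon$ and $\delta$ small enough that $\eta\le1$. Consider two kinds of affine forms in real variables $Q(\phi)$, $\phi\in\mathcal L_s$.

- The *logical* forms are those in $\mathcal C(s,\emptyset)$, together with $-Q(\phi)$ and $Q(\phi)-1$ for every $\phi$.
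- The *proximity* forms are $\pm(P(\phi)-Q(\phi))-\eta$ for every $\phi$.

**Lemma 5.** *If $K'$ is large enough, some real vector $Q$ makes every form at most $\delta$.*

*Proof.* The implied constants in this proof do not depend on $K$ or $K'$. Suppose there is no such $Q$. By Farkas' lemma, there is a probability distribution on forms whose expected linear part is zero and whose expected constant term exceeds $\delta$.

The linear part of each form is a sum of at most three terms $\pm Q(\phi)$. Draw a form, pad it to exactly three terms using copies of $\pm Q(\bot)$ with independent fair signs, and permute the terms uniformly. The expected linear part is still zero. Hence, in each of the three positions, $+Q(\phi)$ and $-Q(\phi)$ are equally likely for every $\phi$.

Draw $k$ such forms independently, where $k$ is the least power of two with $k\ge\delta^{-3}$. Let $\sigma_{ja}Q(\phi_{ja})$ be term $a$ of form $j$. Write $[\phi]$ for the truth value of $\phi$, expressed in $T$ through the truth vector. For $a=1,2,3$, let $\beta_a$ be the sentence
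$$\Big|\sum_{j=1}^k\sigma_{ja}[\phi_{ja}]\Big|>\frac{\delta k}6,$$
and let $\beta=\beta_1\vee\beta_2\vee\beta_3$.

*The sentence $\beta$ has small probability on average.* Fix $a$ and condition on $\phi_{1a},\dots,\phi_{ka}$. The sign vector $(\sigma_{ja})_j$ is then uniform. Let $H$ be the $k\times k$ Walsh–Hadamard matrix. For every sign vector $\sigma$ and every $w\in\{0,1\}^k$,
$$\sum_{t=1}^k\Big(\sum_jH_{tj}\sigma_jw_j\Big)^2=k\sum_jw_j^2\le k^2 .$$
Multiplying the signs in $\beta_a$ by each row of $H$ produces $k$ sentences. The identity gives a short proof that at most $36/\delta^2$ of them hold. By Lemma 2, their average probability is at most $36\delta+O(\varepsilon+\delta)$. Each of them has the same distribution as $\beta_a$. Therefore $\mathbb E\,P(\beta_a)=O(\varepsilon+\delta)$, and by Lemma 1(3) the same holds for $\beta$.

*We fix a good sample.* The constant terms lie in $[-2,2]$ and have mean greater than $\delta$. By Chebyshev's inequality, their sum exceeds $\delta k/2$ with probability at least $1-16\delta\ge1/2$. So we can fix a sample in which this sum exceeds $\delta k/2$ and $P(\beta)=O(\varepsilon+\delta)$.

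*We evaluate the sample inside $T$.* Substitute truth values for the variables. The padding terms vanish. Each sampled logical form is nonpositive, and $T$ proves all these facts in polynomial space. If $\beta$ is false, the linear parts of the $k$ forms sum to at least $-\delta k/2$, so the forms themselves have a positive sum. Thus $T$ proves in polynomial space that either $\beta$ holds or the sampled proximity forms have a positive sum.

Let $J$ index those proximity forms. Form $j\in J$ has value $a_j-\eta-[\lambda_j]$, where $(\lambda_j,a_j)$ is either $(\phi,P(\phi))$ or $(\neg\phi,1-P(\phi))$. In both cases $P(\lambda_j)=a_j+O(\varepsilon+\delta)$. We have a polynomial-space proof of
$$\beta\quad\vee\quad\sum_{j\in J}[\lambda_j]<\rho,\qquad\text{where }\rho=\sum_{j\in J}(a_j-\eta).$$
If $\rho\le0$, which includes the case $J=\emptyset$, this proves $\beta$. Then $P(\beta)\ge1-O(\varepsilon+\delta)$, a contradiction for small $\varepsilon$ and $\delta$. If $\rho>0$, Lemma 2 gives
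$$\frac1{|J|}\sum_{j\in J}P(\lambda_j)\le\frac1{|J|}\sum_{j\in J}a_j-\eta+O(\varepsilon+\delta).$$
Hence $\eta=O(\varepsilon+\delta)$, a contradiction for large $K'$. ∎

Take $Q$ from Lemma 5 and clip its values to $[0,1]$, which changes each by at most $\delta$. The result is $(s,4\delta)$-space-coherent. On $\mathcal L_s$ it lies within $C(\varepsilon+\delta)$ of the original, unrounded $P$, for an absolute constant $C$ that does not depend on $K$.

Move each value toward $P(\phi)$ by $C\delta$, stopping if it reaches $P(\phi)$, and set $Q=P$ outside $\mathcal L_s$. Now $Q$ is within $C\varepsilon$ of $P$ and is $(s,(4+3C)\delta)$-space-coherent. Taking $K\ge4+3C$ proves Theorem 1. ∎

## Appendix B: Proof that $M^\dagger$ Is Strongly Inductively Coherent

Membership in each $S_i$ can be decided in space polynomial in $N$, and $\Gamma$ can be stored as a list of indices. The average in Algorithm 1 runs over $N^2$ bits. The last call to Solve repeats a successful call or has $\Gamma=\emptyset$, so it does not fail. Lemma 4 therefore gives the space bound in Theorem 6.

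For the other claims, regard $Q_{n,b}$ as a function of the infinite sequence $b$ that defines $T^*$.

**Lemma 6.** *For every $b$ and $i$, and all sufficiently large $n$, Algorithm 1 adds $S_i$ if and only if the construction of $T^*$ accepts $i$.*

*Proof.* We use induction on $i$, taking $n$ large enough that the earlier decisions agree. If $i$ is accepted, then $T\cup\Gamma\cup S_i$ is consistent, so Solve does not fail.

If $i$ is rejected, then some sentences $\gamma_1,\dots,\gamma_r$, drawn from $U(b_i)$ and the earlier accepted outputs, are jointly refutable in $T$. For large $n$ they all lie in $\Gamma\cup S_i$. A successful call would return an $(N,1/N)$-coherent $Q$ with $Q(\neg\gamma_j)=O(1/N)$ for each $j$. Applying Lemma 1 to the fixed proof of $\bigvee_j\neg\gamma_j$ would give $1=O((r+1)/N)$. So Solve fails for large $n$. ∎

Almost surely, the code of every machine is a prefix of some $b_i$. Fix such a $b$. Suppose that a machine prints only consequences of $T^*$, and that for each $n$ it prints all of a set $F_n$ of polynomial-length sentences within $\operatorname{poly}(n)$ space and $2^{\operatorname{poly}(n)}$ steps. An index $i$ carrying its code is accepted. Since $N$ is superpolynomial, $F_n\subseteq S_i$ for large $n$. Lemmas 4 and 6 give
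$$\min_{\gamma\in F_n}Q_{n,b}(\gamma)\to1.\tag{5}$$

*Monotone sequences.* Let $\phi_n$ be generated in polynomial time, with $T\vdash\phi_n\to\phi_{n+1}$ for all $n$. If $T^*$ contains some $\phi_j$, apply (5) to the machine that prints $\phi_j,\phi_{j+1},\dots$, obtaining $Q_{n,b}(\phi_n)\to1$. Otherwise apply it to the machine that prints every $\neg\phi_n$, obtaining $Q_{n,b}(\phi_n)\to0$ by Lemma 1(1). By bounded convergence, $M_n^\dagger(\phi_n)$ tends to the probability that $T^*$ contains some $\phi_j$. Constant sequences show that $M^\dagger$ converges to $P^*$, and in particular that $M_n^\dagger(\bot)\to0$.

*Patterns.* Given a pattern $g$, apply (5) to the machine that, for $n=1,2,\dots$, prints $\operatorname{Part}(g(1^n,x))$ for every $x$. It prints only theorems of $T$. By parts 1 and 4 of Lemma 1, the largest defect of $Q_{n,b}$ on these triples tends to $0$. The largest defect of $M_n^\dagger$ is at most the expectation of this quantity, so it too tends to $0$ by bounded convergence. Patterns that ignore $x$ give the third condition of inductive coherence. This completes the proof of Theorem 6. ∎
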